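# Phaseless inverse scattering with one background scatterer: improved rates and conditions for diffraction-limited accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of a compactly supported potential $v\in W^{m,1}(\mathbb R^d)$, $m>d\ge2$, from the differential scattering cross section of $v+w$ at one large energy $E$. Here $w$ is a known background at a sufficient distance from $v$; if the distance is merely positive, the cross section of $v$ is used as well. Assuming $|\widehat w(p)|\ge c(1+|p|)^{-\beta}$, Hohage, Novikov and Sivkin obtained the uniform error $\mathcal O(E^{-\alpha})$ for every $\alpha<\frac{m-d}{2(\beta+d)}$. Given an a priori bound on $v$, we obtain $\alpha=\frac{m-d}{2\beta}$, and we need the lower bound on $\widehat w$ only on a thick set. For a class of regular backgrounds, which includes boxes, Wendland functions and, if $d\le3$, balls, we obtain $\alpha=\frac{m-d}{2}$. This requires either that $m\ge\beta-1$, or that $d\ge3$ and the measurement directions are suitably chosen. In these two cases the reconstruction is Lipschitz continuous in the data. The exponent $\frac{m-d}2$ cannot be increased by any method that tolerates data errors of polynomial size in $1/E$, even if phases are measured.

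**Keywords:** Schrödinger equation, phaseless inverse scattering, fixed energy, background scatterer, optimal convergence rate

**AMS subject classification:** 35J10, 35P25, 35R30, 81U40

## 1 Introduction

Scattering experiments usually record intensities, and the phase of the scattered wave is lost. A classical remedy is to place a known object next to the unknown one. This paper asks how much accuracy such an experiment gives at one energy when multiple scattering is taken into account.

We consider the equation
$$-\Delta\psi+V(x)\psi=E\psi,\qquad x\in\mathbb R^d,\quad d\ge2,\quad E=\kappa^2, \tag{1.1}$$
where $V$ is bounded, compactly supported and possibly complex. Let $f[V](k,l)$ be its scattering amplitude, defined on $\mathcal M_E=\{|k|=|l|=\kappa\}$; see Section 2.1. Up to a known factor, $|f[V]|^2$ is the differential scattering cross section. We write
$$\widehat V(p)=(2\pi)^{-d}\int e^{ip\cdot x}V(x)\,dx,\qquad \langle p\rangle=1+|p|,\qquad B_r=\{|p|\le r\}.$$

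As in [4, 11], only a $d$-dimensional part of $\mathcal M_E$ is used. Fix a measurable vector field $\gamma$ with $|\gamma(p)|=1$ and $\gamma(p)\cdot p=0$. For $p\in B_{2\kappa}$ put
$$f_V(p)=f[V](k,l),\qquad k=\tfrac p2+\big(\kappa^2-\tfrac{p^2}4\big)^{1/2}\gamma(p),\qquad l=k-p. \tag{1.2}$$

Let $D,\Omega$ be bounded open convex sets. The unknown potential $v$ is supported in $\overline D$. The known background $w\in L^\infty$ is supported in $\Omega$ and does not depend on $E$.

**Problem 1.** *(A) Find $v$ from $|f_{v+w}|^2$, assuming that $\operatorname{dist}(D,\Omega)>\operatorname{diam}D$.*

*(B) Find $v$ from $|f_{v+w}|^2$ and $|f_v|^2$, assuming that $\operatorname{dist}(D,\Omega)>0$.*

Reconstruction with two backgrounds and three cross sections was developed in [12, 2, 1]. Problem 1 was treated by Novikov and Sivkin [13], continuing work on phase retrieval for separated objects [7]. Approximate Lipschitz stability with background information was proved by Sivkin [16]. For recent results with other kinds of phaseless data, see [15, 18].

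The best convergence rate for Problem 1 known to us is that of Hohage, Novikov and Sivkin [4, Theorem 3.7]. They assume that $v\in W^{m,1}(\mathbb R^d)$, $m>d$, and that
$$|\widehat w(p)|\ge c\langle p\rangle^{-\beta}\quad\text{for all }p\in\mathbb R^d,\qquad \beta>d. \tag{1.3}$$
Their iterates have uniform error $\mathcal O(E^{-\alpha_j})$, where $\alpha_j$ increases to $\frac{m-d}{2(\beta+d)}$. In the Born approximation the same paper obtains the diffraction-limited exponent $\frac{m-d}2$. Thus multiple scattering costs a factor $\beta+d$ in the exponent. Also, (1.3) excludes the box used as background in most of their computations.

Our results are as follows. They hold for both (A) and (B), at large $E$, given an a priori bound on $v$.

1. If the lower bound on $\widehat w$ holds only on a thick set, we reach the exponent $\frac{m-d}{2\beta}$. Under the hypotheses of [4], we also exceed $\alpha_j$ at every step $j$ (Theorem 3.3).
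2. If $w$ is *regular*, which essentially means that $\widehat w$ also satisfies a matching upper bound, we reach the exponent $\frac{m-d}{2\max(1,\beta-m)}$. This equals $\frac{m-d}2$ when $m\ge\beta-1$. For boxes, and for balls in dimensions two and three, that condition holds for all $m>d$ (Theorem 3.4).
3. If $w$ is regular, $d\ge3$ and $\gamma$ is suitably chosen, we reach $\frac{m-d}2$ for the remaining $m>d$ too (Theorem 3.5).
4. No method has a worst-case exponent above $\frac{m-d}2$ if the data carry errors of size $E^{-L}$, however large the fixed number $L$ is (Theorem 3.6).

In items 2 and 3 the iteration is a contraction, and the iterates are Lipschitz functions of the data in a weighted $L^2$ norm, uniformly in $E$. As an example, take the planar Wendland background of [4], for which $\beta=5$. The limiting exponent $(m-2)/14$ of [4] becomes $(m-2)/2$ for all $m\ge4$.

We keep two ideas from earlier work. One is the separation of the interference term by its support [7, 13]. The other is the subtraction of the multiple scattering computed from the previous iterate [11, 1, 4]. The main gain comes from an estimate showing that multiple scattering inherits the decay in $p$ of the Fourier transforms of the potentials. This decay compensates for the division by $\widehat w$. In item 3 we show in addition that the two scatterers decouple, and that the separation filter removes the whole nonlinear term $|f_v|^2$ up to a negligible error.

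Section 2 contains preliminaries, Section 3 the main results, and Section 4 the conclusions. The longer proofs are in Appendices A–D.

## 2 Preliminaries

### 2.1 Direct scattering

The amplitude is defined by
$$\psi^+=e^{ik\cdot x}+G^+*(V\psi^+),\qquad f[V](k,l)=(2\pi)^{-d}\int e^{-il\cdot x}V\psi^+dx,$$
$$G^+(x)=-(2\pi)^{-d}\int\frac{e^{i\xi\cdot x}\,d\xi}{\xi^2-\kappa^2-i0}=-\frac i4\Big(\frac{\kappa}{2\pi|x|}\Big)^{\frac d2-1}H^{(1)}_{\frac d2-1}(\kappa|x|). \tag{2.1}$$
Fix a ball $X\supset\overline D\cup\overline\Omega$ and an even function $\zeta\in C_c^\infty(\mathbb R^d)$ equal to $1$ on $X-X$. For potentials supported in $X$ we may replace $G^+$ by $\zeta G^+$; compare [17]. Let $G$ be convolution with $\zeta G^+$. It is a Fourier multiplier with symbol
$$g(\xi)=\int e^{-i\xi\cdot x}\zeta(x)G^+(x)\,dx .$$
We need the following elementary version of the standard high-energy resolvent bound.

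**Lemma 2.1.** *For every $\zeta\in C_c^\infty(\mathbb R^d)$ there is $C$ such that, for $\kappa\ge2$,*
$$|g(\xi)|\le C\varrho(\xi),\qquad \varrho(\xi):=(\kappa+|\xi|)^{-1}\langle|\xi|-\kappa\rangle^{-1}\le\kappa^{-1}.$$

*Proof.* In polar coordinates,
$$g(\xi)=-\int_0^\infty\frac{A(r)\,dr}{(r+\kappa)(r-\kappa-i0)},\qquad A(r)=\int_{|\eta|=r}\widehat\zeta(\eta-\xi)\,dS(\eta).$$
The integrals of $\langle\eta-\xi\rangle^{-d}$ over spheres are uniformly bounded, and $\widehat\zeta$ is a Schwartz function. Hence $|A(r)|\le C\langle r-|\xi|\rangle^{-4}$, and the same holds for $A'(r)$ when $r\ge1$.

The interval $|r-\kappa|\le1$ contributes at most a constant times the $C^1$ norm of $A(r)/(r+\kappa)$ on it. This is at most $C\kappa^{-1}\langle\kappa-|\xi|\rangle^{-4}\le C\varrho(\xi)$. For the other $r$, use $(r+\kappa)^{-1}|r-\kappa|^{-1}\le2\varrho(\xi)\langle r-|\xi|\rangle^2$ and integrate. □

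In particular $\|G\|_{L^2\to L^2}\le C/\kappa$. For large $\kappa$, uniformly over bounded sets of potentials in $L^\infty(X)$, we therefore have the Born series
$$f[V]=\sum_{n\ge1}F_n(V,\dots,V),\qquad F_n(V_1,\dots,V_n)=(2\pi)^{-d}\int e^{-il\cdot x}\,V_nGV_{n-1}\cdots GV_1e^{ik\cdot x}\,dx. \tag{2.2}$$
Here $F_1(V)=\widehat V(k-l)$, and for $n\ge2$
$$|F_n(V_1,\dots,V_n)|\le(C/\kappa)^{n-1}\|V_1\|_2\|V_n\|_2\prod_{1<i<n}\|V_i\|_\infty . \tag{2.3}$$
With $\xi_0=k$ and $\xi_n=l$, Fourier transformation gives
$$F_n(V_1,\dots,V_n)=\int\prod_{i=1}^n\widehat V_i(\xi_{i-1}-\xi_i)\prod_{i=1}^{n-1}g(\xi_i)\,d\xi_1\cdots d\xi_{n-1}. \tag{2.4}$$
This integral converges absolutely wherever we use it. We denote the multiple scattering part of the amplitude by
$$r_V=f_V-\widehat V\quad\text{on }B_{2\kappa}.$$

### 2.2 Some known convergence rates

Let $v\in W^{m,1}(\mathbb R^d)$, $m>d$. With phase information, Novikov's iteration [11] on the data $f_v$ gives exponents tending to $\frac{m-d}{2d}$. For $d=3$ and the amplitude on all of $\mathcal M_E$, the $\bar\partial$-method [10] gives every exponent below $\frac{m-3}2$.

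Without phases, the iteration of [1] uses three cross sections and gives exponents tending to $\frac{m-d}{2(2\beta+d)}$. For Problem 1 under (1.3), the exponents of [4, Theorem 3.7] are
$$\alpha_j=\frac{m-d}{2(\beta+d)}\Big(1-\Big(\frac{m-d}{m+\beta}\Big)^j\Big). \tag{2.5}$$
These results serve for comparison only and are not used in our proofs.

### 2.3 Classes of potentials and backgrounds

Fix real numbers $m>d$ and $N>0$, and put
$$\mathcal V=\{u\in L^2:\ \operatorname{supp}u\subset\overline D,\ \ |\widehat u(p)|\le N\langle p\rangle^{-m}\ \text{for all }p\},\qquad s=m-\tfrac d2 .$$
For integer $m$, any $v\in W^{m,1}$ supported in $\overline D$ lies in $\mathcal V$ if $N\ge C(m,d)\|v\|_{W^{m,1}}$. The set $\mathcal V$ is convex, closed in $L^2$ and bounded in $L^\infty$. Splitting the inverse Fourier integral at $|p|=R$ gives
$$\|u-u'\|_\infty\le CR^{d/2}\big(\|u-u'\|_2+R^{-s}\big),\qquad u,u'\in\mathcal V,\quad R\ge1. \tag{2.6}$$

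A measurable set $S\subset\mathbb R^d$ is *thick* if $\inf_p|S\cap(p+B_r)|>0$ for some $r$. The Logvinenko–Sereda theorem [8, 6] states that for thick $S$
$$\|u\|_2\le C(S,D)\|\widehat u\|_{L^2(S)}\qquad\text{for all }u\in L^2\text{ supported in }\overline D. \tag{2.7}$$

We use weights of two kinds:
$$\omega(p)=\langle p\rangle^{-\beta}\qquad\text{or}\qquad\omega(p)=\prod_{i=1}^d\langle a_i\cdot p\rangle^{-1}, \tag{2.8}$$
where $a_1,\dots,a_d$ is a basis of $\mathbb R^d$. For the product weight we set $\beta=d$. In both cases
$$\omega(p)\ge c\langle p\rangle^{-\beta},\qquad\omega(p-q)\le C\langle q\rangle^\beta\omega(p). \tag{2.9}$$

**Definition 2.2.** The background $w$ is *admissible* if, for some weight (2.8) and some $c_0>0$, the set
$$S=\{p:\ |\widehat w(p)|\ge c_0\,\omega(p)\}$$
is thick. It is *regular* if, in addition, $|\widehat w|\le C\omega$ on $\mathbb R^d$ and $\beta\ge d-1$.

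Admissibility forces $\beta>d/2$, because $\widehat w\in L^2$. Every $w$ satisfying (1.3) is admissible, with $S=\mathbb R^d$. The following backgrounds are regular, as are their translates, dilates and nonzero multiples.

- The characteristic function of a parallelepiped with edges $a_i$. Here $|\widehat w|=c\prod_i|\sin(a_i\cdot p/2)/(a_i\cdot p)|$, and we take the product weight.
- The characteristic function of the unit ball, for $d=2,3$. Here $|\widehat w|=c|p|^{-d/2}|J_{d/2}(|p|)|$, and the Bessel asymptotics give $\beta=(d+1)/2$.
- The Wendland functions of smoothness $C^{2n}$, $n\ge1$. They satisfy $\widehat w\asymp\langle p\rangle^{-d-2n-1}$; see [19].

From now on $w$ is admissible. Constants depend only on $d,m,N,D,\Omega,w,\omega,c_0$ and the fixed cut-off functions. Unless indicated, they do not depend on $E$, $\gamma$, $v\in\mathcal V$, the data, the cut-off radius or the iteration number. The symbol $\mathcal O(\kappa^{-\infty})$ means $\mathcal O(\kappa^{-L})$ for every $L$.

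## 3 Main results

To treat both parts of Problem 1 together, put $\iota=0$ in case (A) and $\iota=1$ in case (B). The exact data are
$$Q[v]=|f_{v+w}|^2-\iota|f_v|^2 .$$
The measured data are a function $Q\in L^2(B_{2\kappa})$. For $1\le R\le\kappa$ we use the norm
$$\|H\|_{\omega,R}=\|H/\omega\|_{L^2(B_{2R})}.$$

### 3.1 The case of the Born approximation

The Born approximation to $Q[u]-|\widehat w|^2$ is
$$H_u=2\operatorname{Re}\big(\widehat u\,\overline{\widehat w}\big)+(1-\iota)|\widehat u|^2 .$$
By convexity there is a unit vector $\nu$ with $\nu\cdot(x-y)\ge\operatorname{dist}(D,\Omega)$ for $x\in\overline D$, $y\in\overline\Omega$. Choose $d_0$ with
$$(1-\iota)\operatorname{diam}D<d_0<\operatorname{dist}(D,\Omega),$$
and $\chi\in C_c^\infty((d_0,\infty))$ with $\chi(\nu\cdot(x-y))=1$ for all such $x,y$. Using the one-dimensional Fourier transform of $\chi$, define
$$PH(p)=\int_{\mathbb R}\widehat\chi(t)H(p-t\nu)\,dt,\qquad P_RH=P(1_{B_{2R}}H).$$
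The operator $P$ multiplies the inverse Fourier transform of $H$ by $\chi(\nu\cdot x)$. The inverse transforms of $\widehat u\overline{\widehat w}$, $\overline{\widehat u}\widehat w$ and $|\widehat u|^2$ are supported in $\overline D-\overline\Omega$, $\overline\Omega-\overline D$ and $\overline D-\overline D$, respectively. Hence, as in [13],
$$PH_u=\widehat u\,\overline{\widehat w},\qquad(1-\iota)P|\widehat u|^2=0,\qquad u\in\mathcal V. \tag{3.1}$$

For $H\in L^2(B_{2R})$ let $z_H=P_RH/\overline{\widehat w}$ on $S\cap B_R$ and $z_H=0$ on $S\setminus B_R$. Define
$$\mathcal R_RH=\operatorname*{arg\,min}_{u\in\mathcal V}\|\widehat u-z_H\|_{L^2(S)}. \tag{3.2}$$
This is a convex least squares problem, and it involves no division near the zeros of $\widehat w$. Other ways to handle zeros are interpolation [1] and, in linear holography with special references, differentiation [14, 3].

**Proposition 3.1.** *The minimizer in (3.2) exists and is unique. For $R\ge1$ and $v\in\mathcal V$,*
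$$\|\mathcal R_RH-\mathcal R_RH'\|_2\le C\|\omega^{-1}P_R(H-H')\|_{L^2(B_R)}\le C\|H-H'\|_{\omega,R}, \tag{3.3}$$
$$\|\mathcal R_RH_v-v\|_2\le CR^{-s}. \tag{3.4}$$

*Proof.* By (2.7), the map $u\mapsto\widehat u|_S$ sends $\mathcal V$ onto a closed convex subset of $L^2(S)$ and has a Lipschitz inverse. The metric projection onto this subset is well defined and $1$-Lipschitz. This proves the first assertion and the first inequality in (3.3). The second follows from (2.9) and Minkowski's inequality, since $\int|\widehat\chi(t)|\langle t\rangle^\beta dt<\infty$.

If $p\in B_R$ and $p-t\nu\notin B_{2R}$, then $|t|>R$. So for uniformly bounded $H$,
$$P_RH-PH=\mathcal O(R^{-\infty})\quad\text{on }B_R. \tag{3.5}$$
By (3.1) and (2.9), $z_{H_v}=\widehat v+\mathcal O(R^{-\infty})$ on $S\cap B_R$. Also $\|\widehat v\|_{L^2(\mathbb R^d\setminus B_R)}\le CR^{-s}$. Thus $\|z_{H_v}-\widehat v\|_{L^2(S)}\le CR^{-s}$. The projection fixes $\widehat v|_S$, which gives (3.4). □

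### 3.2 The case of arbitrary measurement directions

Put $\mathcal N(u)=Q[u]-H_u$. This function is computed by solving the direct problem. Given radii $R_j\in[1,\kappa]$, we iterate
$$u^0=0,\qquad u^j=\mathcal R_{R_j}\big(Q-\mathcal N(u^{j-1})\big),\quad j\ge1. \tag{3.6}$$
Set
$$b=\max(\beta-m,0),\qquad\varepsilon=\begin{cases}\kappa^{-1},&\beta>d,\\ \kappa^{-1/3},&\beta\le d.\end{cases}$$
The next lemma controls one step.

**Lemma 3.2.** *Let $u,u'\in\mathcal V$ and let $E$ be sufficiently large.*

*(a) If $w$ is admissible and $1\le R\le\kappa^{1/\beta}$, then*
$$\|\mathcal N(u)-\mathcal N(u')\|_{\omega,R}\le C\kappa^{-1}R^\beta\big(\|u-u'\|_2+R^{-s}\big).$$

*(b) If $w$ is regular and $1\le R\le\kappa$, then*
$$\|\mathcal N(u)-\mathcal N(u')\|_{\omega,R}\le C\varepsilon R^b\|u-u'\|_2 .$$

Lemma 3.2 is proved in Appendix A.

When all $R_j$ equal one radius $R$, our error bounds take the following form, with some $\theta\le\frac12$ and with $\delta=\|Q-Q[v]\|_{\omega,R}$:
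$$\|u^j-v\|_2\le C\big(R^{-s}+\theta^j+\delta\big),\qquad\|u^j-v\|_\infty\le C\big(R^{d-m}+R^{d/2}(\theta^j+\delta)\big). \tag{3.7}$$

**Theorem 3.3.** *Let $w$ be admissible. There are $E_0,\tau>0$ such that the following holds for $E\ge E_0$, every $\gamma$ and every $v\in\mathcal V$.*

*(i) Let $Q=Q[v]$ and $R_j=E^{\alpha_j^*/(m-d)}$, where*
$$\alpha_j^*=\frac{m-d}{2\beta}\Big(1-\Big(\frac s{s+\beta}\Big)^j\Big).$$
*Then $\|u^j-v\|_\infty\le C_jE^{-\alpha_j^*}$. Moreover $\alpha_j^*>\alpha_j$ for every $j\ge1$, with $\alpha_j$ as in (2.5).*

*(ii) Let $R_j=R=\tau\kappa^{1/\beta}$. Then (3.7) holds with $\theta=\frac12$. For exact data, $\mathcal O(\log E)$ steps give*
$$\|u^j-v\|_\infty\le CE^{-\frac{m-d}{2\beta}}.$$

**Theorem 3.4.** *Let $w$ be regular. There are $E_0,\tau,C_0>0$ such that the following holds for $E\ge E_0$, every $\gamma$ and every $v\in\mathcal V$. Let $R_j=R$, where*
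$$R=\kappa,\quad\theta=C_0\varepsilon\kappa^b\quad\text{if }b<1;\qquad\qquad R=\tau\kappa^{1/b},\quad\theta=\tfrac12\quad\text{if }b\ge1 .$$
*Then (3.7) holds, and $u^j$ converges in $L^2$ geometrically, with ratio $\theta$, to a limit $u^\infty$. The iterates built from any two data functions satisfy*
$$\|u^j[Q]-u^j[Q']\|_2\le C\|Q-Q'\|_{\omega,R},\qquad1\le j\le\infty. \tag{3.8}$$
*For exact data,*
$$\|u^j-v\|_\infty\le CE^{-\frac{m-d}{2\max(1,b)}} \tag{3.9}$$
*after a number of steps that is independent of $E$ if $b<1$, and is $\mathcal O(\log E)$ otherwise. In particular, the exponent is $\frac{m-d}2$ if $m\ge\beta-1$.*

Theorems 3.3 and 3.4 are proved in Appendix B. Lipschitz dependence on the data was anticipated, for the iterates of that paper, in [4, Remark 3.8].

### 3.3 The case of transversal measurement directions

If $m<\beta-1$, the wave scattered by $v$ can be much stronger at large $p$ than the reference wave. This causes the loss in (3.9). For $d\ge3$ the loss can be avoided.

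Call $\gamma$ *transversal* if
$$\gamma(p)\cdot\nu=0,\qquad\gamma(p+t\nu)=\gamma(p)\qquad\text{for all }p\in\mathbb R^d,\ t\in\mathbb R. \tag{3.10}$$
Such fields exist when $d\ge3$. Fix a two-dimensional plane orthogonal to $\nu$, project $p$ onto it, turn the projection through a right angle, and normalize. If the projection vanishes, take a fixed unit vector of the plane.

In (3.6) we now replace $\mathcal N$ by
$$\widetilde{\mathcal N}(u)=|f_w|^2+2\operatorname{Re}\big(f_u\overline{f_w}-\widehat u\,\overline{\widehat w}\big). \tag{3.11}$$

**Theorem 3.5.** *Let $d\ge3$, let $w$ be regular and let $d<m\le\beta$. There are $E_0,\tau,C_0>0$ such that the following holds for $E\ge E_0$, every transversal $\gamma$ and every $v\in\mathcal V$. Define $u^j$ by (3.6) with $\widetilde{\mathcal N}$ and $R_j=R=\tau\kappa$. Then $u^j$ converges geometrically in $L^2$, and (3.7), (3.8) hold with $\theta=C_0/\kappa$. For exact data,*
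$$\|u^j-v\|_\infty\le CE^{-\frac{m-d}2}\qquad\text{for all }j\ge m-\tfrac d2 .$$

Theorem 3.5 is proved in Appendix C.

### 3.4 Optimality and further remarks

**Theorem 3.6.** *Let $w$ be any bounded potential supported in $\Omega$, let $\operatorname{dist}(D,\Omega)>0$ and let $L>0$. There are $c,E_0>0$, depending also on $L$, such that for each $E\ge E_0$ some real $v\in\mathcal V\cap C_c^\infty(D)$ satisfies*
$$\|v\|_\infty\ge cE^{-\frac{m-d}2},\qquad\sup_{\mathcal M_E}\Big(\big|f[w+v]-f[w-v]\big|+\big|f[v]-f[-v]\big|\Big)\le E^{-L}.$$
*For integer $m$ one can also require $\|v\|_{W^{m,1}}\le N$.*

Theorem 3.6 is proved in Appendix D. Oscillating potentials are a familiar source of instability; see [9, 5], and [18] for pairs $\pm v$ at a fixed frequency.

**Corollary 3.7.** *Let $w$ be regular. Assume that $m\ge\beta-1$, or that $d\ge3$ and $\gamma$ is transversal. For each fixed $L\ge(m+\beta)/2$,*
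$$\inf_{\mathcal A}\ \sup_{v\in\mathcal V}\ \sup_{\|Q-Q[v]\|_\infty\le E^{-L}}\|\mathcal A(Q)-v\|_\infty\asymp E^{-\frac{m-d}2}\qquad\text{as }E\to+\infty,$$
*where the infimum is over all reconstruction maps $\mathcal A$.*

*Proof.* We have $\delta\le C\kappa^{\beta+d/2-2L}\le C\kappa^{-s}$, so Theorems 3.4 and 3.5 give the upper bound. For the lower bound apply Theorem 3.6 with $L+1$. The amplitudes are bounded, so $|Q[v]-Q[-v]|\le E^{-L}$ for large $E$. Thus $Q=Q[v]$ is allowed for both $v$ and $-v$, and for one of them the error is at least $\|v\|_\infty$. □

**Remark 3.8.** Knowledge of $N$ is not essential for the comparison with [4]. Fix $j$, and let $N=N(E)\to\infty$ so slowly that $E_0(N)\le E$ and $C_j(N)\le\log E$ in Theorem 3.3(i). Every $v\in W^{m,1}$ supported in $D$ is then recovered with error $\mathcal O(E^{-\alpha_j^*}\log E)=o(E^{-\alpha_j})$.

**Remark 3.9.** The two bounds on $\widehat w$ need not match exactly. Suppose that $w$ is admissible with $\omega=\langle p\rangle^{-\beta}$, and that $|\widehat w|\le C\langle p\rangle^{-\mu}$ with $d<\mu\le\beta$. Then Theorem 3.4 holds with $b=\beta-\min(m,\mu)$, and the exponent is $\frac{m-d}2$ if $\min(m,\mu)\ge\beta-1$. The only change in the proof is to take $\Lambda=\langle p\rangle^{-\min(m,\mu)}$ at the end of Appendix A.

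## 4 Conclusions

Under the hypotheses of [4, Theorem 3.7], the limiting exponent $\frac{m-d}{2(\beta+d)}$ can be raised to $\frac{m-d}{2\beta}$, and the background may be allowed to have Fourier zeros. Under the hypotheses of Corollary 3.7, the optimal exponent is $\frac{m-d}2$. In that setting neither the loss of phase nor multiple scattering lowers the order of accuracy.

Our iteration differs from that of [4]. It uses an a priori bound and solves a constrained least squares problem at each step. We have not tested it numerically.

We do not know the optimal exponent for general admissible backgrounds. For regular backgrounds with $m<\beta-1$, we do not know it when $d=2$ or when $\gamma$ is not transversal. Theorem 3.6 makes no claim about data that are known exactly.

## Appendix A. Proof of Lemma 3.2

Put $n_V=|f_V|^2-|\widehat V|^2$. Then $\mathcal N(u)=n_{u+w}-\iota n_u+|\widehat w|^2$. It suffices to estimate $n_V-n_U$ for $(V,U)=(u+w,u'+w)$ and for $(V,U)=(u,u')$. With $h=V-U=u-u'$,
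$$n_V-n_U=\operatorname{Re}\Big(\widehat h\,\overline{(r_V+r_U)}+(r_V-r_U)\overline{(f_V+f_U)}\Big). \tag{A.1}$$
By multilinearity,
$$r_V-r_U=\sum_{i,j\ge0,\ i+j\ge1}F_{i+j+1}(\underbrace{V,\dots,V}_{i},h,\underbrace{U,\dots,U}_{j}). \tag{A.2}$$

**Proof of (a).** By (2.3), $|r_V|+|r_U|\le C/\kappa$. In (A.2), bound the two terms with $i+j=1$ by $\|h\|_2$ and the others by $\|h\|_\infty$, again using (2.3). Since $R^{d/2}\le R^\beta\le\kappa$, (2.6) gives
$$|r_V-r_U|\le C\big(\kappa^{-1}\|h\|_2+\kappa^{-2}\|h\|_\infty\big)\le C\kappa^{-1}\big(\|h\|_2+R^{-s}\big).$$
By Plancherel's theorem, $\|f_V+f_U\|_{L^2(B_{2R})}\le C+C\kappa^{-1}R^{d/2}\le C$. Now (A.1) yields
$$\|n_V-n_U\|_{L^2(B_{2R})}\le C\kappa^{-1}\big(\|h\|_2+R^{-s}\big).$$
It remains to use $\omega^{-1}\le CR^\beta$ on $B_{2R}$. □

For (b) we need a finer estimate.

**Lemma A.1.** *Let $\Lambda$ be either $\langle p\rangle^{-\mu}$ with $\mu\ge d-1$, or the product weight in (2.8). Put $\varepsilon_\Lambda=\kappa^{-1}$ if $\Lambda\in L^1$, and $\varepsilon_\Lambda=\kappa^{-1/3}$ otherwise. Let $V,U$ be supported in $X$, with $|V|,|U|\le M$ and $|\widehat V|,|\widehat U|\le M\Lambda$. Then for $\kappa\ge\kappa_0$*
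$$|r_V|\le C\varepsilon_\Lambda\Lambda\ \text{ on }B_{2\kappa},\qquad\|r_V-r_U\|_{L^2(B_{2\kappa})}\le C\varepsilon_\Lambda\|V-U\|_2, \tag{A.3}$$
*where $C$ and $\kappa_0$ depend only on $d,\Lambda,M,X,\zeta$.*

*Proof. Step 1: two integrals.* Put $\varrho^*(q)=\sup_{|k|=\kappa}\varrho(k+q)$ and
$$I_1=\sup_z\int\Lambda(\xi-z)\varrho(\xi)\,d\xi,\qquad I_2=\int\Lambda(\xi)\varrho^*(\xi)\,d\xi .$$
We claim that
$$I_1+(I_1I_2)^{1/2}\le C\varepsilon_\Lambda. \tag{A.4}$$
Since $\varrho,\varrho^*\le\kappa^{-1}$, this is clear if $\Lambda\in L^1$.

In the other cases, the integral of $\Lambda$ over any ball of radius $r\ge1$ is at most $Cr$. For the product weight it is at most $C\log^d(2+r)$. For $|\xi|\ge4\kappa$ we have $\varrho,\varrho^*\le C|\xi|^{-2}$. By dyadic summation this region contributes at most $C/\kappa$ to both integrals. Hence $I_2\le C$, and for the product weight $I_1\le C\kappa^{-1}\log^d\kappa$.

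For the radial weight, note that a ball of radius $t$ meets the sphere $|\xi|=r$ in a set of area at most $C\min(t,r)^{d-1}$. So the integral of $\langle\xi-z\rangle^{1-d}$ over this sphere is at most $C\log(2+r)$, and
$$I_1\le\frac C\kappa+\frac{C\log\kappa}\kappa\int_0^{4\kappa}\frac{dr}{\langle r-\kappa\rangle}\le C\kappa^{-1}\log^2\kappa .$$
This proves (A.4).

*Step 2: a convolution inequality.* For all $\xi,\xi'$,
$$\int\Lambda(\xi-\eta)\varrho(\eta)\Lambda(\eta-\xi')\,d\eta\le CI_1\Lambda(\xi-\xi'). \tag{A.5}$$
Indeed, one of $|\xi-\eta|$ and $|\eta-\xi'|$ is at least $|\xi-\xi'|/2$. For the radial weight this gives
$$\Lambda(\xi-\eta)\Lambda(\eta-\xi')\le C\Lambda(\xi-\xi')\sum_z\Lambda(\eta-z),$$
with $z\in\{\xi,\xi'\}$. For the product weight apply the same argument to each factor. The same inequality results, with $z$ running over the at most $2^d$ points such that $a_i\cdot z\in\{a_i\cdot\xi,a_i\cdot\xi'\}$ for all $i$. Integration against $\varrho$ gives (A.5).

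Repeated use of (A.5) in (2.4) gives $|F_n(V,\dots,V)|\le M(CI_1)^{n-1}\Lambda(k-l)$. Summing over $n\ge2$ proves the first bound in (A.3).

*Step 3: the difference.* For $k,l$ as in (1.2), put
$$K_p(q)=\Lambda(q)\varrho(k-q),\qquad K'_p(q)=\Lambda(q)\varrho(l+q),\qquad K=\Lambda\varrho^* .$$
Then $\|K_p\|_1,\|K_p'\|_1\le I_1$. Also $K_p,K_p'\le K$ and $\|K\|_1=I_2$.

Write each term of (A.2) in the form (2.4), with $h=V-U$. Use (A.5) to integrate out every variable that does not occur in $\widehat h$. Each such integration gives a factor $CI_1$, which is at most $\frac12$ for large $\kappa$. Summing the geometric series in $i$ and $j$, we get
$$|r_V-r_U|(p)\le C\big((K_p+K_p'+K_p*K_p')*|\widehat h|\big)(p).$$
By the Cauchy–Schwarz inequality,
$$|r_V-r_U|^2(p)\le C\big((I_1K+I_1^2\,K*K)*|\widehat h|^2\big)(p).$$
The kernel on the right no longer depends on $p$ or $\gamma$. (A related device appears in [18, Lemma 3.3].) Integration in $p$ gives the bound $C(I_1I_2+I_1^2I_2^2)\|h\|_2^2$, and (A.4) completes the proof. □

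**Proof of (b).** Take $\Lambda=\omega$ if $\beta\le m$, and $\Lambda=\langle p\rangle^{-m}$ otherwise. Then $|\widehat V|,|\widehat U|\le C\Lambda$ and $\varepsilon_\Lambda=\varepsilon$. By (A.1) and Lemma A.1,
$$|n_V-n_U|\le C\Lambda\big(\varepsilon|\widehat h|+|r_V-r_U|\big).$$
On $B_{2R}$ we have $\Lambda/\omega\le CR^b$. The second bound in (A.3) now gives (b). □

## Appendix B. Proofs of Theorems 3.3 and 3.4

Put $e_j=\|u^j-v\|_2$, so that $e_0\le C$. We have
$$Q-\mathcal N(u)=H_v+(Q-Q[v])+(\mathcal N(v)-\mathcal N(u)).$$
Proposition 3.1 therefore gives
$$e_j\le C\Big(R_j^{-s}+\|Q-Q[v]\|_{\omega,R_j}+\|\mathcal N(u^{j-1})-\mathcal N(v)\|_{\omega,R_j}\Big). \tag{B.1}$$

**Proof of Theorem 3.3.** If $1\le R_j\le\kappa^{1/\beta}$, then (B.1) and Lemma 3.2(a) give
$$e_j\le C_1\kappa^{-1}R_j^\beta e_{j-1}+C\big(R_j^{-s}+\|Q-Q[v]\|_{\omega,R_j}\big). \tag{B.2}$$

(i) The numbers $y_j^*=2\alpha_j^*/(m-d)$ and $y_j=2\alpha_j/(m-d)$ vanish for $j=0$ and satisfy
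$$y_j^*=\frac{1+s\,y_{j-1}^*}{s+\beta},\qquad y_j=\frac{1+(m-d)y_{j-1}}{m+\beta}.$$
Since $m-d<s<m$, induction gives $y_j^*>y_j$ for $j\ge1$.

Next, $R_j=\kappa^{y_j^*}\in[1,\kappa^{1/\beta}]$. With $R_0=1$, the first recursion says that $\kappa^{-1}R_j^\beta R_{j-1}^{-s}=R_j^{-s}$. By (B.2) and induction, $e_j\le C_jR_j^{-s}$. Then (2.6) gives $\|u^j-v\|_\infty\le C_jR_j^{d-m}=C_jE^{-\alpha_j^*}$.

(ii) Choose $\tau\le1$ with $C_1\tau^\beta\le\frac12$. Then $e_j\le\frac12e_{j-1}+C(R^{-s}+\delta)$. This proves the first bound in (3.7), and (2.6) gives the second. Finally, $2^{-j}\le R^{-s}$ once $j\ge s\log_2R$. □

**Proof of Theorem 3.4.** Define $T_Q:\mathcal V\to\mathcal V$ by $T_Qu=\mathcal R_R(Q-\mathcal N(u))$. By Proposition 3.1 and Lemma 3.2(b), its Lipschitz constant in $L^2$ is at most $C_0\varepsilon R^b$.

If $b>0$, then $\beta>m>d$ and $\varepsilon=\kappa^{-1}$. So for $b<1$ and $R=\kappa$, the Lipschitz constant is bounded by a constant times a negative power of $\kappa$. For $b\ge1$ it is at most $C_0\tau^b$, and we choose $\tau\le1$ to make this at most $\frac12$. In both cases, for large $E$,
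$$\|T_Qu-T_{Q'}u'\|_2\le\theta\|u-u'\|_2+C\|Q-Q'\|_{\omega,R},\qquad\|T_{Q[v]}v-v\|_2\le CR^{-s}, \tag{B.3}$$
with $\theta\le\frac12$. The second inequality is (3.4).

Banach's fixed point theorem gives the convergence of $u^j$. Iterating the first inequality in (B.3) gives (3.8). The two inequalities together give $e_j\le\theta e_{j-1}+C(R^{-s}+\delta)$, and hence (3.7). For $\delta=0$ we obtain (3.9) as soon as $\theta^j\le CR^{-s}$, which takes the stated number of steps. □

## Appendix C. Proof of Theorem 3.5

Here $\beta\ge m>d$, so $\omega=\langle p\rangle^{-\beta}$, and $\widehat v,\widehat w$ are bounded in $L^1\cap L^\infty$. Throughout this appendix, $\gamma$ is transversal, $R=\tau\kappa$ and $E$ is large. The first lemma says that the two scatterers decouple.

**Lemma C.1.** *If $\tau$ is small enough, then $|f_{v+w}-f_v-f_w|\le C\kappa^{-\beta}$ on $B_{2R}$.*

*Proof.* Choose $\zeta_+\in C_c^\infty(\{\nu\cdot x>0\})$ equal to $1$ on $\overline D-\overline\Omega$, and put $\zeta_-(x)=\zeta_+(-x)$. Let $G_\pm$ and $g_\pm$ be the operators and symbols obtained with $\zeta_\pm$ in place of $\zeta$. Then
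$$vGw=vG_+w,\qquad wGv=wG_-v,$$
and $|g_\pm|\le C/\kappa$ by Lemma 2.1.

Choose $c_1>0$ with $\nu\cdot x/|x|\ge2c_1$ on $\operatorname{supp}\zeta_+$. We claim that
$$g_\pm(\xi)=\mathcal O(\kappa^{-\infty})\quad\text{uniformly for }\pm\nu\cdot\xi\le c_1\kappa. \tag{C.1}$$
By (2.1) and the Hankel asymptotics, $\zeta_+G^+=\kappa^{(d-3)/2}e^{i\kappa|x|}A_\kappa(x)$, where $A_\kappa$ is bounded in $C_c^\infty$. If $\nu\cdot\xi\le c_1\kappa$, the derivative of the phase $\kappa|x|-\xi\cdot x$ along $\nu$ is at least $c_1\kappa$ on $\operatorname{supp}\zeta_+$. Its higher derivatives are $\mathcal O(\kappa)$. Repeated integration by parts along $\nu$ proves (C.1) for $g_+$. The claim for $g_-$ follows from $g_-(\xi)=g_+(-\xi)$.

Take $\tau\le c_1/2$. By (1.2) and (3.10), $|\nu\cdot k|=|\nu\cdot l|\le c_1\kappa/2$ for $p\in B_{2R}$.

The difference $f_{v+w}-f_v-f_w$ is the sum of $F_n(V_1,\dots,V_n)$ over all words in $v,w$ that contain both letters. In such a word choose a maximal run $V_i=\dots=V_j=w$. In (2.4), replace $g(\xi_{i-1})$ by $g_-(\xi_{i-1})$ if $i>1$, and $g(\xi_j)$ by $g_+(\xi_j)$ if $j<n$. This does not change the integral, and at least one replacement is made.

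To estimate the integral, we bound the symbols and one factor $\widehat V_t$ by their suprema. The other $n-1$ factors then integrate to the product of their $L^1$ norms.

The region where a replaced symbol falls under (C.1) thus contributes at most $C\kappa^{-\beta}(C/\kappa)^{n-2}$. In the remaining region $\nu\cdot(\xi_j-\xi_{i-1})\ge c_1\kappa/2$. There $|\xi_{t-1}-\xi_t|\ge c_1\kappa/(2n)$ for some $t\in\{i,\dots,j\}$, and so $|\widehat w(\xi_{t-1}-\xi_t)|\le C(n/\kappa)^\beta$. Splitting the region according to $t$, we obtain
$$|F_n(V_1,\dots,V_n)|\le Cn^{\beta+1}\kappa^{-\beta}(C/\kappa)^{n-2}.$$
There are at most $2^n$ words of length $n$, and summation over $n\ge2$ finishes the proof. □

The second lemma extends the second identity in (3.1) beyond the Born approximation.

**Lemma C.2.** *In case (A), if $\tau$ is small enough, then $P_R|f_v|^2=\mathcal O(\kappa^{-\infty})$ uniformly on $B_R$.*

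*Proof.* Take $\tau\le\frac12$ with $(1+2\tau)\operatorname{diam}D\le d_0$. Fix $p\in B_R$. For complex $t$ with $|t|\le R$, put
$$\rho(t)=\Big(\kappa^2-\frac{p^2-2t\,p\cdot\nu+t^2}4\Big)^{1/2},$$
$$k(t)=\frac{p-t\nu}2+\rho(t)\gamma(p),\qquad l(t)=-\frac{p-t\nu}2+\rho(t)\gamma(p).$$
The fraction under the root has modulus at most $R^2\le\kappa^2/4$. So $\rho$ is holomorphic, it is real for real $t$, and $|\rho'|=|p\cdot\nu-t|/(4|\rho|)\le\tau$. Hence
$$|\operatorname{Im}k(t)|+|\operatorname{Im}l(t)|\le(1+2\tau)|\operatorname{Im}t|. \tag{C.2}$$

The operator $Y=\sum_{n\ge0}v(Gv)^n$ is uniformly bounded on $L^2(D)$ and does not depend on $t$. The function
$$\varphi(t)=(2\pi)^{-d}\int_De^{-il(t)\cdot x}\,Y\big(e^{ik(t)\cdot x}\big)\,dx$$
is holomorphic. By (2.2) and (3.10), it equals $f_v(p-t\nu)$ for real $t$. It satisfies
$$|\varphi(t)|\le C\sup_{x\in D}e^{-\operatorname{Im}k(t)\cdot x}\ \sup_{x\in D}e^{\operatorname{Im}l(t)\cdot x}.$$
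Replacing $t$ by $\bar t$ changes the signs of both imaginary parts. By (C.2), the holomorphic function $\varphi(t)\overline{\varphi(\bar t)}$ therefore obeys
$$\big|\varphi(t)\overline{\varphi(\bar t)}\big|\le Ce^{(|\operatorname{Im}k(t)|+|\operatorname{Im}l(t)|)\operatorname{diam}D}\le Ce^{d_0|\operatorname{Im}t|}.$$
Since $\operatorname{supp}\chi\subset(d_0,\infty)$, we have $|\widehat\chi(t)|\le C_L\langle t\rangle^{-L}e^{-d_0\operatorname{Im}t}$ for $\operatorname{Im}t\ge0$ and every $L$.

Because $f_v$ is bounded,
$$P_R|f_v|^2(p)=\int_{-R}^R\widehat\chi(t)\varphi(t)\overline{\varphi(\bar t)}\,dt+\mathcal O(R^{-\infty}).$$
Move the contour to the upper semicircle $|t|=R$. There the integrand is $\mathcal O(R^{-L})$ for every $L$. □

**End of the proof of Theorem 3.5.** Fix $\tau$ as in the two lemmas, and put $T_Qu=\mathcal R_R(Q-\widetilde{\mathcal N}(u))$. We verify (B.3) with $\theta=C_0/\kappa$.

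By (3.11),
$$\widetilde{\mathcal N}(u)-\widetilde{\mathcal N}(u')=2\operatorname{Re}\big((r_u-r_{u'})\overline{f_w}+(\widehat u-\widehat{u'})\,\overline{r_w}\big).$$
Lemma A.1 with $\Lambda=\omega$ gives $|r_w|\le C\kappa^{-1}\omega$ and $|f_w|\le C\omega$. With $\Lambda=\langle p\rangle^{-m}$ it gives $\|r_u-r_{u'}\|_{L^2(B_{2\kappa})}\le C\kappa^{-1}\|u-u'\|_2$. Hence
$$\|\widetilde{\mathcal N}(u)-\widetilde{\mathcal N}(u')\|_{\omega,R}\le C\kappa^{-1}\|u-u'\|_2 .$$
Together with (3.3), this is the first inequality in (B.3).

For the second, put $J=|f_{v+w}|^2-|f_v+f_w|^2$. Then
$$Q[v]-\widetilde{\mathcal N}(v)=H_v+J+(1-\iota)\big(|f_v|^2-|\widehat v|^2\big). \tag{C.3}$$
By Lemma A.1, the three amplitudes in $J$ are bounded by $C\langle p\rangle^{-m}$. By Lemma C.1,
$$|J|/\omega\le C\kappa^{-\beta}\langle p\rangle^{\beta-m}\le C\kappa^{-m}\quad\text{on }B_{2R},$$
so $\|J\|_{\omega,R}\le C\kappa^{-s}$. By Lemma C.2, (3.1) and (3.5), the operator $P_R$ sends the last term of (C.3) to a function that is $\mathcal O(\kappa^{-\infty})$ on $B_R$. Now (3.3) and (3.4) give $\|T_{Q[v]}v-v\|_2\le CR^{-s}$.

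Convergence, (3.7) and (3.8) follow from (B.3) as in Appendix B. For $j\ge s$ we have $\theta^j\le C\kappa^{-s}$, which gives the last assertion. □

## Appendix D. Proof of Theorem 3.6

**The potential.** Fix an integer $n_0>2L$ and put $M=2n_0+5$. Choose $x_0\in D$ and a real $\phi\in C_c^\infty(D)$ with $\phi(x_0)=1$. Choose a real Schwartz function $\Phi$ with $\Phi(0)=1$ and $\operatorname{supp}\widehat\Phi\subset B_1$. Put
$$\Psi(y)=\Phi(y)\cos(M\nu\cdot y),\qquad v(x)=c\,\kappa^{d-m}\phi(x)\Psi(\kappa(x-x_0)).$$
Then $v(x_0)=cE^{-(m-d)/2}$.

The Fourier transform of $\kappa^{d-m}\Psi(\kappa(\cdot-x_0))$ is bounded by $C\kappa^{-m}$ and supported in the two balls $\pm M\kappa\nu+B_\kappa$. It is therefore bounded by $C\langle p\rangle^{-m}$, and convolution with $\widehat\phi$ preserves this bound. So $\pm v\in\mathcal V$ for a small $c$ independent of $\kappa$. For integer $m$, the Leibniz rule gives $\|v\|_{W^{m,1}}\le Cc$.

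Let $v'$ be obtained by restricting $\widehat v$ to the balls $\pm M\kappa\nu+B_{2\kappa}$. Since $\widehat\phi$ decays rapidly, $\|v-v'\|_\infty=\mathcal O(\kappa^{-\infty})$.

**Frequency localization.** Fix $\phi_1\in C_c^\infty(D)$ equal to $1$ on $\operatorname{supp}\phi$. Suppose that $(\Delta+\kappa^2)\psi=0$ in $D$ and $\|\psi\|_{L^2(D)}\le C$. By the iterated Caccioppoli inequality, the derivatives of $\psi$ of order $j$ are $\mathcal O(\kappa^j)$ in $L^2(\operatorname{supp}\phi_1)$.

We have $(\Delta+\kappa^2)(\phi_1\psi)=2\nabla\phi_1\cdot\nabla\psi+\psi\Delta\phi_1$, and the derivatives of $\psi$ solve the same equation. By induction, $\|(\Delta+\kappa^2)^j(\phi_1\psi)\|_2\le C_j\kappa^j$. As $\xi^2-\kappa^2\ge3\kappa^2$ outside $B_{2\kappa}$, it follows that
$$\|\widehat{\phi_1\psi}\|_{L^2(\mathbb R^d\setminus B_{2\kappa})}=\mathcal O(\kappa^{-\infty}). \tag{D.1}$$

**Cancellation.** Expand $f[w+v]-f[w-v]$ by (2.2) into words in $v$ and $w$. By (2.3), the words of length greater than $n_0$ contribute $\mathcal O(\kappa^{-n_0})$. The words with an even number of letters $v$ cancel.

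Each of the finitely many remaining words contains a maximal run of letters $v$ of odd length $i\le n_0$. The kernel of $G$ is even, so the value of this word is a constant multiple of
$$\int(\phi_1\psi_2)\;v(Gv)^{i-1}(\phi_1\psi_1)\,dx. \tag{D.2}$$
Each of $\psi_1,\psi_2$ is either a plane wave of wave number $\kappa$, or has the form $G(wh)$ with $\|wh\|_2\le C$. In the second case it equals $G^+*(wh)$ on $D$. In both cases it solves the free Helmholtz equation in $D$, and (D.1) applies.

In (D.2), replace $v$ by $v'$ and restrict the Fourier transforms of $\phi_1\psi_1$ and $\phi_1\psi_2$ to $B_{2\kappa}$. The error is $\mathcal O(\kappa^{-\infty})$. The operator $G$ does not enlarge Fourier supports. So the Fourier support of the modified function $v(Gv)^{i-1}(\phi_1\psi_1)$ lies within distance $(2i+2)\kappa$ of the odd multiples of $M\kappa\nu$. Its distance from the origin is at least $(M-2n_0-2)\kappa=3\kappa$, and the modified integral vanishes.

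Thus $f[w+v]-f[w-v]=\mathcal O(\kappa^{-n_0})$ uniformly on $\mathcal M_E$. The same argument, with the same $v$, applies to $w=0$. Since $n_0>2L$, the theorem follows for large $E$. □
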